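\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\fast}{\text{fast}}
\newcommand{\slow}{\text{slow}}

\begin{document}

\title{Cluster memory and global dephasing in populations of phase oscillators forced through several harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Resonance between rhythms can force an oscillator through several harmonics of its phase, and the Ott-Antonsen theory then no longer applies.
We derive laws that take its place for a noise-free continuum of oscillators with a frequency density.
The driving field must be continuous and bounded together with two phase derivatives, but its harmonics and time dependence are otherwise arbitrary.
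For two initial states with square-integrable difference, driven by the same field, we obtain an asymptotically exact formula for the time-averaged squared distance between their phase densities.
When Lyapunov exponents exist almost everywhere, as they do in stationary and periodically breathing states, each cluster contributes its contraction rate times the squared difference of its two weights, and nothing else contributes.
We also prove a sharp dissipation inequality for Lorentzian frequencies of width $D$.
It implies that every state of finite entropy dephases under a $C^2$ coupling function $\sum_lK_l\sin(lx-\alpha_l)$ with $lK_l\cos\alpha_l<D$ for all $l$.
The constant $D$ cannot be enlarged.
Finally, we give a sufficient condition for the dephasing of all finite-entropy states of two Lorentzian populations in $m:n$ resonance.
\end{abstract}

\maketitle

\section{Introduction}

Large populations of phase oscillators are the standard model of collective rhythms \cite{winfree,kuramoto}.
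Much of their theory rests on two discoveries of Ott and Antonsen, both of which require that the mean field act through a single harmonic of the phase.
First, a population with a spread of natural frequencies forgets its initial phase distribution, whatever the time dependence of the field \cite{oa2009,df}.
Second, for Lorentzian frequencies the order parameter obeys a closed equation, in which the width of the distribution acts as a damping rate \cite{oa2008}.

Resonance between populations destroys this structure \cite{luck,ta,kp2015}.
Terada and Aoyagi \cite{ta} studied two populations with mean frequencies in the ratio $k:1$.
A slow oscillator then feels its own population through the first harmonic and the fast population through the $k$th.
To obtain a solvable system, they changed the first of these interactions into a $k$th harmonic and applied the ansatz of Ref.~\cite{skardal}.
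They found clustered chimera states.
They also observed that the relative heights of the clusters depended on the initial condition, whereas the steady order parameters appeared not to.
The original system could be examined only numerically, and the $m:n$ case was left for future work.

What remains of the two discoveries when several harmonics are present?
Complete forgetting is impossible, since oscillators of equal frequency can lock on different branches and so produce many stationary states \cite{daido,kp2013,kp2015}.
A time-dependent field can also revive phase information through echoes \cite{echo}.
To our knowledge, no result says how much is remembered under a general field.
As for damping, Dietert proved a global stability theorem for incoherence with sinusoidal coupling \cite{dietert}.
His argument uses only the positive Fourier modes of the density, and a second harmonic couples these to the negative modes.
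For general coupling functions there are local bifurcation results \cite{chiba}, a reduction based on orthogonal polynomials \cite{tokunaga}, and results for oscillators with noise \cite{mun}.

In this study we answer both parts of the question in the noise-free continuum limit.
The field is continuous and bounded together with two phase derivatives, and is otherwise arbitrary.
As in Ref.~\cite{oa2009}, we compare two initial states under the same field.
If their difference is square integrable, the time-averaged squared distance between their phase densities is asymptotically an explicit quadratic form, whose kernel is the rate at which two oscillators of equal frequency approach each other (Theorem~\ref{th:memory}).
No stationarity of the field is assumed.
If Lyapunov exponents exist almost everywhere, this form becomes a sum over clusters (Theorem~\ref{th:cluster}).
In this sense the cluster heights noticed in Ref.~\cite{ta} are the entire memory of the population.

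We then show that the width of a Lorentzian distribution still acts as a damping rate, with an inequality in place of the closed equation (Theorem~\ref{th:response}).
For the self-consistent dynamics with a $C^2$ coupling function, this gives a condition with an optimal constant under which all states of finite entropy dephase (Theorem~\ref{th:daido}).
The condition places no limit on the even part of the coupling or on its repulsive harmonics.
A weak-coupling version holds whenever the frequency density and its Hilbert transform are bounded, and it is optimal for the Gaussian.

The paper proceeds as follows.
Section~\ref{sec:model} sets up the equations, and Sec.~\ref{sec:balance} derives the balance law on which all results rest.
Section~\ref{sec:memory} treats memory and Sec.~\ref{sec:dephasing} treats dephasing.
In Sec.~\ref{sec:general} we apply the dissipation inequality to the unmodified $m:n$ system.
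Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{Model equations and phase flow}\label{sec:model}

Let $\T=\R/2\pi\mathbb{Z}$.
We consider a population of oscillators
\begin{align}
\frac{d\theta}{dt}=\omega+F(\theta,t),\label{eq:ode}
\end{align}
whose natural frequencies have a probability density $g(\omega)$.
Throughout the paper, $F$ is real, and $F$, $F_\theta$ and $F_{\theta\theta}$ are continuous and bounded by a constant $C_F$ on $\T\times[0,\infty)$.
Let $f(\theta,\omega,t)$ be the probability density of the phase at frequency $\omega$.
It satisfies
\begin{align}
\partial_tf+\partial_\theta\left[(\omega+F)f\right]=0.\label{eq:cont}
\end{align}
Where $g$ vanishes, we take $f$ to be initially uniform.
The phase density and the Daido order parameters are
\begin{align}
\rho(\theta,t)=\int_\R gf\,d\omega,\qquad Z_l(t)=\int_\T e^{il\theta}\rho\,d\theta .
\end{align}
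For a function $u$ on $\T$ we write
\begin{align}
\hat u_l=\int_\T e^{il\theta}u\,d\theta,\qquad \|u\|^2=\frac1{2\pi}\sum_{l\ne0}|\hat u_l|^2 .
\end{align}
Thus $\|u\|$ is the $L^2$ norm of $u$ minus its mean, and $\pi\|\rho\|^2=\sum_{l\ge1}|Z_l|^2$.

The original system of Ref.~\cite{ta} consists of two such populations, with Lorentzian frequencies and the fields
\begin{align}
F^{\fast}&=\im\left[e^{-i\alpha}\left(\mu Z_1^{\fast}+\nu Z_k^{\slow}\right)e^{-i\theta}\right],\label{eq:fast}\\
F^{\slow}&=\im\left[e^{-i\alpha}\left(\mu Z_1^{\slow}e^{-i\theta}+\nu Z_1^{\fast}e^{-ik\theta}\right)\right],\label{eq:slow}
\end{align}
where $k\ge2$.
The modified system has $Z_k^{\slow}e^{-ik\theta}$ in place of $Z_1^{\slow}e^{-i\theta}$.
Mean-field equations with Lipschitz interactions have unique global solutions, which are transported by their characteristics \cite{lancellotti,df}.
Any statement proved for a general $F$ therefore applies to the field generated by a self-consistent solution.

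Let $\Phi_t^\omega:\R\to\R$ be the flow of Eq.~\eqref{eq:ode} from time $0$ to time $t$.
By a solution of Eq.~\eqref{eq:cont} we mean the push-forward of an initial density, possibly complex valued, under this flow.
The variational equations give
\begin{align}
J_t:=\partial_\theta\Phi_t^\omega=\exp\int_0^tF_\theta(\Phi_\tau^\omega,\tau)\,d\tau,\qquad
\partial_\omega\Phi_t^\omega=\int_0^t\frac{J_t}{J_\tau}\,d\tau .\label{eq:var}
\end{align}
In particular $e^{-C_Ft}\le J_t\le e^{C_Ft}$, and $\partial_\omega\Phi_t^\omega\ge c_0:=e^{-C_F}$ for $t\ge1$.

\section{Reduction to a balance law}\label{sec:balance}

We use the logarithmic kernel and the sawtooth function
\begin{align}
U(x)=\sum_{l\ge1}\frac{\cos lx}{l}=-\log\left|2\sin\frac x2\right|,\qquad
s(x)=\sum_{l\ge1}\frac{\sin lx}{l},
\end{align}
where $s(x)=(\pi-x)/2$ for $0<x<2\pi$.
The logarithmic energy of a function $u$ on $\T$ is
\begin{align}
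E(u)=\frac12\sum_{l\ne0}\frac{|\hat u_l|^2}{|l|}=\iint U(\theta-\theta')u(\theta')\overline{u(\theta)}\,d\theta\, d\theta' .
\end{align}
Let
\begin{align}
H\varphi(\omega)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{\varphi(\omega')}{\omega-\omega'}\,d\omega'
\end{align}
be the Hilbert transform in the frequency variable, and let $\langle\varphi,\psi\rangle=\int\varphi\bar\psi\,d\omega$.
The operator $iH$ is self-adjoint and unitary on $L^2(\R)$.
For $v\in L^2(\T\times\R)$ we define
\begin{align}
\cE(v)=\int_\R E\bigl(v(\cdot,\omega)\bigr)\,d\omega,\qquad
Q(v)=\frac12\sum_{l\ne0}\frac1l\langle iH\hat v_l,\hat v_l\rangle .\label{eq:Q}
\end{align}
Both are bounded Hermitian forms, and
\begin{align}
|Q(v)|\le\cE(v).\label{eq:QE}
\end{align}
When $v$ is integrable, we also write $\rho_v=\int v\,d\omega$.

The weight $1/l$ is that of Dietert's energy \cite{dietert}.
We keep both signs of $l$, so that $Q$ is indefinite, and this is what permits arbitrary harmonics.
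The use of a positive commutator to bound a time integral goes back to Kato \cite{kato}.
In the form \eqref{eq:kernel} below, $Q$ counts overtakings between pairs, in the manner of the interaction functionals of Glimm and Bony \cite{glimm,bony}.

\begin{lemma}\label{lem:balance}
Let $v$ be a complex solution of Eq.~\eqref{eq:cont} with $v(0)\in L^2(\T\times\R)$.
If $v(0)$ vanishes for large $|\omega|$, then
\begin{align}
\int_0^T\|\rho_v\|^2dt=Q(v(T))-Q(v(0))+\int_0^T\im\bigl\langle iH\hat v_0,\widehat{(Fv)}_0\bigr\rangle\,dt .\label{eq:balance}
\end{align}
If instead $v(0)$ is integrable and $\hat v_0\equiv0$, then Eq.~\eqref{eq:balance} holds without its last term.
\end{lemma}

\begin{proof}
Suppose first that $v(0)$ is smooth and supported in $|\omega|\le R$.
Then $t\mapsto v(t)$ is continuously differentiable in $L^2$, and
\begin{align}
\partial_t\hat v_l=il\omega\hat v_l+il\,\widehat{(Fv)}_l .\notag
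\end{align}
The definition of $H$ gives $H(\omega\varphi)=\omega H\varphi-\pi^{-1}\int\varphi\,d\omega$.
Hence, for $l\neq0$,
\begin{align}
\frac1{2l}\frac{d}{dt}\langle iH\hat v_l,\hat v_l\rangle
=\frac1{2\pi}\left|\int\hat v_l\,d\omega\right|^2+\im\bigl\langle iH\hat v_l,\widehat{(Fv)}_l\bigr\rangle .\label{eq:mode}
\end{align}
Since $F$ is real and independent of $\omega$, Parseval's identity shows that
\begin{align}
\sum_{l\in\mathbb Z}\bigl\langle iH\hat v_l,\widehat{(Fv)}_l\bigr\rangle
=2\pi\int_\T F(\theta,t)\,\langle iHv(\theta,\cdot),v(\theta,\cdot)\rangle\,d\theta\notag
\end{align}
is real.
Summing Eq.~\eqref{eq:mode} over $l\ne0$ and integrating in time therefore gives Eq.~\eqref{eq:balance}.
By Eq.~\eqref{eq:var}, each term in that identity depends continuously on $v(0)\in L^2(\T\times[-R,R])$, so smoothness can be dropped.

For the second statement, put $v^R=v\mathbf 1_{|\omega|\le R}$.
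Its zeroth mode vanishes at all times.
Equation~\eqref{eq:balance} applied to $v^R-v^{R'}$ shows that $\rho_{v^R}$ is Cauchy in $L^2(\T\times(0,T))$ as $R\to\infty$.
It also converges to $\rho_v$ in $L^1$.
We may thus let $R\to\infty$ in the identity for $v^R$.
\end{proof}

The next lemma states that Eq.~\eqref{eq:QE} is asymptotically an equality along every solution.
The reason is that the phase increases with the natural frequency, at a rate that is at most polynomial in time for most frequencies.

\begin{lemma}\label{lem:saturation}
For every solution with $v(0)\in L^2(\T\times\R)$,
\begin{align}
Q(v(T))=\cE(v(T))+o(T)\qquad(T\to\infty).
\end{align}
The error is $O(\log T)$ if $v(0)$ is bounded, is Lipschitz in $\omega$ uniformly in $\theta$, and vanishes for large $|\omega|$.
\end{lemma}

\begin{proof}
The flow changes distances on $\T$ by a factor between $e^{-C_FT}$ and $e^{C_FT}$.
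Therefore
\begin{align}
\left|U\bigl(\Phi_T^\omega(\theta)-\Phi_T^\omega(\theta')\bigr)\right|\le|U(\theta-\theta')|+C_FT+1 .\label{eq:Ubound}
\end{align}
Let $T\ge2$, and suppose first that $u=v(0)$ has the additional properties in the statement, with support in $|\omega|\le R$.
The truncated Hilbert transforms are uniformly bounded and converge strongly on $L^2$ \cite{stein}.
Summing the Fourier series in Eq.~\eqref{eq:Q} and changing to initial phases, we obtain
\begin{align}
Q(v(T))=\frac1\pi\lim_{\epsilon\to0}\iiint\overline{u(\theta,\omega)}\int_{|\eta|>\epsilon}\frac{s(x(\eta))}{\eta}\,u(\theta',\omega+\eta)\,d\eta\,d\theta\,d\theta'\,d\omega,\label{eq:kernel}
\end{align}
where $x(\eta)=\Phi_T^{\omega+\eta}(\theta')-\Phi_T^\omega(\theta)$.
Because $|s|\le\pi/2$, replacing $u(\theta',\omega+\eta)$ by $u(\theta',\omega)\mathbf 1_{|\eta|\le1}$ makes an error bounded independently of $T$ and $\epsilon$.
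It remains to evaluate
\begin{align}
I=\int_0^1\left[s(x(\eta))-s(x(-\eta))\right]\frac{d\eta}{\eta}.\notag
\end{align}

Let $d>0$ be the distance from $x(0)$ to $2\pi\mathbb Z$, and set
\begin{align}
\Lambda=\Lambda(\theta',\omega)=1+\sup_{0<|\eta|\le1}\frac{\Phi_T^{\omega+\eta}(\theta')-\Phi_T^{\omega}(\theta')}{\eta}.\notag
\end{align}
The function $x$ is increasing, and $c_0|\eta|\le|x(\eta)-x(0)|\le\Lambda|\eta|$ for $|\eta|\le1$.
The range $1/\Lambda<\eta\le1$ contributes at most $\pi\log\Lambda$ to $|I|$.
For $\eta\le1/\Lambda$, the interval $(x(-\eta),x(\eta))$ has length at most $2$, so it contains a number $\iota(\eta)\in\{0,1\}$ of multiples of $2\pi$.
For almost every such $\eta$,
\begin{align}
s(x(\eta))-s(x(-\eta))=\pi\iota(\eta)-\tfrac12\left[x(\eta)-x(-\eta)\right].\notag
\end{align}
The second term contributes at most $1$ to $|I|$.
Moreover, $\iota=0$ for $\eta<d/\Lambda$ and $\iota=1$ for $\eta>d/c_0$.
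It follows that
\begin{align}
\log_+\frac1d-\log\frac{\Lambda}{c_0}\le\int_0^{1/\Lambda}\iota(\eta)\frac{d\eta}\eta\le\log_+\frac1d .\notag
\end{align}
Since $U(x(0))=\log_+(1/d)+O(1)$, we conclude that
\begin{align}
I=\pi U(x(0))+O(1+\log\Lambda).\label{eq:I}
\end{align}
The same estimates bound all truncations of $I$ by $\pi|U(x(0))|+O(1+\log\Lambda)$.

For $|\omega|\le R$, the quantity $\Lambda-1$ is at most the uncentered maximal function of $\partial_\omega\Phi_T^\omega(\theta')\mathbf 1_{|\omega|\le R+1}$.
This nonnegative function has integral
\begin{align}
\Phi_T^{R+1}(\theta')-\Phi_T^{-R-1}(\theta')\le2(R+1+C_F)T.\notag
\end{align}
By the Hardy-Littlewood inequality \cite{stein}, the set of $|\omega|\le R$ with $\Lambda>y$ has measure at most $CT/y$ for $y\ge2$.
Consequently $\int_{-R}^R\log\Lambda\,d\omega=O(\log T)$, uniformly in $\theta'$.
Together with Eq.~\eqref{eq:Ubound}, this permits dominated convergence in $\epsilon$.
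Inserting Eq.~\eqref{eq:I} into Eq.~\eqref{eq:kernel} gives $Q(v(T))=\cE(v(T))+O(\log T)$.

Finally, Eq.~\eqref{eq:Ubound} and Young's inequality give $\cE(v(T))\le CT\iint|v(0)|^2d\theta\, d\omega$ for all $v(0)\in L^2$.
The Hermitian forms $v(0)\mapsto[\cE(v(T))-Q(v(T))]/T$ are thus bounded uniformly in $T\ge2$.
They tend to zero on a dense subspace, and hence on all of $L^2$.
\end{proof}

\section{Results: memory of clustered states}\label{sec:memory}

Let $f$ and $\tilde f$ be two solutions of Eq.~\eqref{eq:cont} with the same field $F$ and the same frequency density $g$.
Denote their phase densities by $\rho$ and $\tilde\rho$, and their initial difference by $q=f(0)-\tilde f(0)$.
We measure the memory of this difference by
\begin{align}
\mathcal M_T=\frac1T\int_0^T\|\rho-\tilde\rho\|^2dt=\frac1{\pi T}\int_0^T\sum_{l\ge1}|Z_l-\tilde Z_l|^2dt .
\end{align}
The mean rate at which two oscillators of equal frequency approach each other is
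\begin{align}
\chi_T(\theta,\theta',\omega)=-\frac1T\log\left|e^{i\Phi_T^\omega(\theta)}-e^{i\Phi_T^\omega(\theta')}\right| .
\end{align}

\begin{theorem}\label{th:memory}
If $gq\in L^2(\T\times\R)$, then as $T\to\infty$,
\begin{align}
\mathcal M_T=\int_\R g(\omega)^2\iint\chi_T(\theta,\theta',\omega)\,q(\theta,\omega)\,q(\theta',\omega)\,d\theta\,d\theta'\,d\omega+o(1).\label{eq:memory}
\end{align}
The error is $O(T^{-1}\log T)$ if $gq$ is bounded, is uniformly Lipschitz in $\omega$, and vanishes for large $|\omega|$.
\end{theorem}

\begin{proof}
The solution $v=g(f-\tilde f)$ is integrable and has $\hat v_0\equiv0$.
By Lemma~\ref{lem:balance}, $T\mathcal M_T=Q(v(T))-Q(v(0))$.
The integral in Eq.~\eqref{eq:memory} equals $\cE(v(T))/T$, so Lemma~\ref{lem:saturation} completes the proof.
\end{proof}

We now express this law in terms of clusters.
For fixed $\omega$, write $\theta\sim\theta'$ if the distance on $\T$ between $\Phi_t^\omega(\theta)$ and $\Phi_t^\omega(\theta')$ decays exponentially.
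This is an equivalence relation.
If $\theta\sim\theta'$, then by continuity in time one of the two arcs joining these points shrinks exponentially.
Each class with more than one point is therefore an arc of positive length.
We call these classes the \emph{basins} $B_j(\omega)$.
There are at most countably many, and there may be none.
The weights of the corresponding clusters are
\begin{align}
w_j(\omega)=\int_{B_j(\omega)}f(\theta,\omega,0)\,d\theta,\qquad
\tilde w_j(\omega)=\int_{B_j(\omega)}\tilde f(\theta,\omega,0)\,d\theta .
\end{align}

\begin{theorem}\label{th:cluster}
Suppose that the Lyapunov exponent $\lim_{T\to\infty}T^{-1}\log J_T(\theta,\omega)$ exists for almost every $(\theta,\omega)$.
Then, for almost every $\omega$, it has a constant value $-\lambda_j(\omega)<0$ on each basin.
If $gq\in L^2(\T\times\R)$, then
\begin{align}
\lim_{T\to\infty}\mathcal M_T=\int_\R g(\omega)^2\sum_j\lambda_j(\omega)\left[w_j(\omega)-\tilde w_j(\omega)\right]^2d\omega .\label{eq:cluster}
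\end{align}
For $g\in L^2(\R)$, this limit vanishes for all pairs of bounded initial densities if and only if, for almost every $\omega$ with $g(\omega)>0$, there is either no basin or a single basin of length $2\pi$.
\end{theorem}

\begin{proof}
Fix an $\omega$ at which the exponent exists for almost every $\theta$.
For an arc $A$, let $\ell(t)$ be the length of $\Phi_t^\omega(A)$.
By the mean value theorem, every $\xi\in A$ satisfies
\begin{align}
\left|\frac d{dt}\log\frac{\ell(t)}{J_t(\xi)}\right|\le C_F\,\ell(t).\label{eq:distortion}
\end{align}
If $A$ shrinks exponentially, this gives $\log\ell(T)=\log J_T(\xi)+O(1)$.
Hence the exponent has a constant value $-\lambda_j<0$ on $B_j$, and $\chi_T\to\lambda_j$ for any two distinct points of $B_j$.

We next show that $\chi_T(\theta,\theta',\omega)\to0$ if $\theta\not\sim\theta'$.
Since $\chi_T\ge-T^{-1}\log2$, the only alternative is that there are $c>0$, times $T_i\to\infty$, and an arc $A$ joining $\theta$ to $\theta'$ with $\ell(T_i)\le e^{-cT_i}$.
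Jensen's inequality gives
\begin{align}
\frac1{|A|}\int_A\log J_{T_i}\,d\xi\le\log\frac{\ell(T_i)}{|A|}.\notag
\end{align}
By bounded convergence, some $\xi\in A$ has an exponent $-\lambda\le-c$.
For this point, $|\log J_t+\lambda t|\le ct/4+C$ for all $t\ge0$.
As long as $t\ge T_i$ and $C_F\int_{T_i}^t\ell\le1$, Eq.~\eqref{eq:distortion} gives
\begin{align}
\ell(t)\le e\,\ell(T_i)\frac{J_t(\xi)}{J_{T_i}(\xi)}\le e^{1+2C}e^{-cT_i/2}e^{-3c(t-T_i)/4}.\notag
\end{align}
For large $i$ this bound keeps $C_F\int_{T_i}^t\ell$ below $1/2$, so it holds for all $t\ge T_i$.
Then $\theta\sim\theta'$, a contradiction.

Thus $\chi_T\to\sum_j\lambda_j\mathbf 1_{B_j}(\theta)\mathbf 1_{B_j}(\theta')$ almost everywhere.
Equation~\eqref{eq:Ubound} permits dominated convergence in Eq.~\eqref{eq:memory}, which proves Eq.~\eqref{eq:cluster}.

A basin of length $2\pi$ has $w_j=\tilde w_j=1$, so the stated condition implies that the limit vanishes.
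Conversely, $\int_Be^{i\theta}d\theta\ne0$ for every arc $B$ with $0<|B|<2\pi$.
Suppose that such basins occur for a set of frequencies of positive $g$-measure, and let $\tilde f(0)$ be uniform.
Then at least one of the choices $f(0)=(1+\cos\theta)/2\pi$ and $f(0)=(1+\sin\theta)/2\pi$ gives a positive limit.
\end{proof}

The hypothesis of Theorem~\ref{th:cluster} holds whenever $F(\theta+\Omega t,t)$ is periodic in $t$ for some $\Omega$.
Indeed, the period map in the rotating frame is a circle diffeomorphism, so either it is uniquely ergodic or each orbit converges to a periodic one.
In both cases the time average of $F_\theta$ along every orbit converges.
The theorem therefore covers the fields of stationary and periodically breathing chimeras.

For a pure first harmonic, the flow consists of M\"obius maps $\Psi$ \cite{mms}.
The identity $|\Psi(z)-\Psi(z')|^2=|\Psi'(z)||\Psi'(z')||z-z'|^2$ and $\int q\,d\theta=0$ show that $E(f-\tilde f)$ is constant in time.
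Lemma~\ref{lem:balance} then gives $\int_0^\infty\|\rho-\tilde\rho\|^2dt\le2\cE(gq)$.
With $\tilde f(0)$ uniform, this is a form of the known attraction to the Ott-Antonsen manifold \cite{oa2009,df}.
In the modified system of Ref.~\cite{ta}, the same argument applies to the variable $k\theta$.
Memory is then confined to the harmonics $Z_l^{\slow}$ with $l$ not divisible by $k$, and these do not enter the fields.

In the original system, $Z_1^{\slow}$ does enter the field.
Consider a uniformly rotating state, for which Eq.~\eqref{eq:slow} has the form $F_*(\theta-\Omega t)$ with a nonconstant trigonometric polynomial $F_*$.
For almost every $\omega$, the zeros of $\omega-\Omega+F_*$ are simple, and the basins are those of its stable zeros.
If $F_*$ has a single local maximum, there is at most one basin, and it has length $2\pi$.
Otherwise an interval of frequencies has at least four zeros, and hence at least two basins.
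By Theorem~\ref{th:cluster}, this field erases all memory of bounded initial data exactly when $F_*$ has a single local maximum.
It fails to do so whenever $k|\nu Z_1^{\fast}|>|\mu Z_1^{\slow}|$, because $F_*'$ then changes sign at least $2k$ times.

\section{Dephasing without the single-harmonic assumption}\label{sec:dephasing}

We now apply the balance law to one population rather than to a difference of two.
The entropy of a probability density $p$ on $\T$ is $S(p)=\int p\log(2\pi p)\,d\theta\ge0$.
By Eq.~\eqref{eq:var}, at each frequency
\begin{align}
S(f(T))=S(f(0))-\int_0^T\!\!\int_\T F_\theta f\,d\theta\,dt .\label{eq:entropy}
\end{align}
We shall use the classical inequality
\begin{align}
E(p)\le S(p).\label{eq:LM}
\end{align}
It is the dual form of the Lebedev-Milin inequality \cite{ops}, which states that
\begin{align}
\log\int_\T e^u\frac{d\theta}{2\pi}\le\sum_{l\ge1}l|c_l|^2\notag
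\end{align}
for every real trigonometric polynomial $u=\sum_{l\ne0}c_le^{ilx}$.
To obtain Eq.~\eqref{eq:LM}, insert $c_l=\overline{\hat p_l}/|l|$ for $0<|l|\le L$ into $\int up\,d\theta\le S(p)+\log\int e^ud\theta/2\pi$, and let $L\to\infty$.

For $g\in L^2(\R)$ we define
\begin{align}
a=g+iHg,\qquad M=\operatorname*{ess\,sup}_\omega|a(\omega)| .
\end{align}
The property $iHa=a$ will remove the last term of Eq.~\eqref{eq:balance}.
We say that a state has \emph{finite entropy} if $\int|a|^2S(f(0))\,d\omega<\infty$.
Every bounded $f(0)$ has this property.
For the Lorentzian distribution,
\begin{align}
g(\omega)=\frac D\pi\frac1{(\omega-\Omega)^2+D^2},\qquad a(\omega)=\frac{i}{\pi(\omega-\Omega+iD)},\qquad|a|^2=\frac g{\pi D},\label{eq:lorentz}
\end{align}
so that the definition agrees with the usual one.

\begin{theorem}\label{th:response}
Let $g\in L^2(\R)$, let the initial state have finite entropy, and let $T>0$.

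\textup{(a)} If $g$ is Lorentzian with width $D$, then
\begin{align}
D\int_0^T\sum_{l\ge1}|Z_l|^2dt\le2\int_\R g\,S(f(0))\,d\omega-\int_0^T\!\!\int_\T F_\theta\,\rho\,d\theta\,dt .\label{eq:dissipation}
\end{align}

\textup{(b)} If $M<\infty$, then
\begin{align}
\left(\int_0^T\|\rho\|^2dt\right)^{1/2}\le M\left(\int_0^T\|F_\theta\|^2dt\right)^{1/2}+C_0,\label{eq:gain}
\end{align}
where $C_0^2=2\int|a|^2\left[S(f(0))+\log2\right]d\omega$.
\end{theorem}

\begin{proof}
We may assume that $f(0)$ is bounded.
Indeed, keep $F$ fixed and convolve $f(0)$ in $\theta$ with a Poisson kernel.
This makes it bounded and does not increase its entropy.
As the kernel concentrates, $\rho$ converges in $L^1$ uniformly in time, and Fatou's lemma applies to the left-hand sides.

Apply Lemma~\ref{lem:balance} to $v=a_Rf$, where $a_R=a\mathbf 1_{|\omega|\le R}$.
The last integrand in Eq.~\eqref{eq:balance} is $\im\langle iHa_R,a_Rb\rangle$, where $b=\int Ff\,d\theta$ is real and bounded by $C_F$.
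As $R\to\infty$, it converges uniformly in time to $\im\langle a,ab\rangle=0$.
Moreover, $\|\re\rho_v\|\le\|\rho_v\|$ and $\re\rho_v\to\rho$ in $L^1$.
Equations~\eqref{eq:QE} and \eqref{eq:LM} and Fatou's lemma give
\begin{align}
\int_0^T\|\rho\|^2dt\le\int_\R|a|^2\left[S(f(0))+S(f(T))\right]d\omega .\label{eq:hardy}
\end{align}
With Eqs.~\eqref{eq:entropy} and \eqref{eq:lorentz}, this proves (a).

For (b), let $\psi$ be the solution of Eq.~\eqref{eq:cont} that is uniform at the final time $T$.
Put $h=|a|^2/M^2$, which is integrable and lies in $[0,1]$, and define
\begin{align}
X=\int h\left[S(f(T))+S(\psi(0))\right]d\omega,\qquad
X_0=\int h\,S(f(0))\,d\omega,\qquad
Y^2=X+X_0+2\log2\int h\,d\omega .\notag
\end{align}
Since $U\ge-\log2$, any two probability densities of finite energy satisfy $E(p-p')\le E(p)+E(p')+2\log2$.
Also $E(f(T)-\psi(T))=E(f(T))$.
The solution $v=h(f-\psi)$ has $\hat v_0\equiv0$.
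Lemma~\ref{lem:balance}, Eqs.~\eqref{eq:QE} and \eqref{eq:LM}, and $h^2\le h$ therefore give $\int_0^T\|\rho_v\|^2dt\le Y^2$.
Write $W^2=\int_0^T\|F_\theta\|^2dt$.
Applying Eq.~\eqref{eq:entropy} to $f$ and $\psi$, we find
\begin{align}
Y^2-\frac{C_0^2}{M^2}=X-X_0=-\int_0^T\!\!\int_\T F_\theta\,\rho_v\,d\theta\,dt\le WY .\label{eq:work}
\end{align}
Hence $Y\le W+C_0/M$.
The right-hand side of Eq.~\eqref{eq:hardy} is at most $M^2Y^2$, which proves (b).
\end{proof}

The last argument also gives an inequality for the flow itself.
Take $f(0)$ uniform and $h=\mathbf 1_{|\omega|\le R}$.
Then $X_0=0$, the term with $\log2$ is unnecessary, and we obtain $X\le W\sqrt X$.
Since $\psi(0)=J_T/2\pi$, letting $R\to\infty$ yields
\begin{align}
\frac1{2\pi}\int_\R\!\int_\T(J_T-1)\log J_T\,d\theta\,d\omega\le\int_0^T\!\!\int_\T F_\theta^2\,d\theta\,dt .\label{eq:plancherel}
\end{align}
For a pure first harmonic, equality holds and is the Plancherel identity of the $SU(1,1)$ nonlinear Fourier transform \cite{mtt}.
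Equation~\eqref{eq:plancherel} extends that identity, as an inequality, to general flows on the circle.

We turn to the self-consistent dynamics of one population with a $C^2$ coupling function:
\begin{align}
F(\theta,t)=\int_\T\Gamma(\theta'-\theta)\rho(\theta',t)\,d\theta',\qquad
\Gamma(x)=\sum_{l\ge1}K_l\sin(lx-\alpha_l).\label{eq:daido}
\end{align}
We say that a solution \emph{dephases} if $\int_0^\infty\sum_{l\ge1}|Z_l|^2dt<\infty$.
In that case $Z_l(t)\to0$ for every $l\ge1$, because $Z_l$ is uniformly continuous:
\begin{align}
|Z_l(t+\tau)-Z_l(t)|\le\int g\,\min\{2,\,l(|\omega|+C_F)|\tau|\}\,d\omega .\notag
\end{align}

\begin{theorem}\label{th:daido}
Consider Eqs.~\eqref{eq:cont} and \eqref{eq:daido}.

\textup{(a)} If $g$ is Lorentzian with width $D$ and $lK_l\cos\alpha_l<D$ for all $l$, then every solution with finite initial entropy dephases.

\textup{(b)} The same conclusion holds for any $g$ with $M<\infty$ if $l|K_l|<1/(\pi M)$ for all $l$.

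\textup{(c)} Let $g$ be continuous at $\omega_0$, and let $\pi\kappa g(\omega_0)>1$.
Then there are an analytic $\Gamma$, with $\alpha_l=0$ and $0<lK_l<\kappa$ for all $l$, and a bounded initial density for which the $Z_l$ do not all tend to zero.
\end{theorem}

Part (c) shows that $D$ cannot be replaced by a larger number in (a), nor in Eq.~\eqref{eq:dissipation}.
If the Fourier transform $\hat g(\tau)=\int g e^{-i\omega\tau}d\omega$ is nonnegative and integrable, as for a centered Gaussian, then $a(\omega)=\pi^{-1}\int_0^\infty\hat g(\tau)e^{i\omega\tau}d\tau$ gives $M=g(0)$.
The constants in (b) and Eq.~\eqref{eq:gain} are then optimal as well.
For the centered Lorentzian and Gaussian with $\alpha_l=0$, incoherence is linearly stable as long as every $K_l<2/[\pi g(0)]$ \cite{kp2014,chiba}, and with one harmonic it is globally stable up to that value \cite{dietert}.
For general coupling, the optimal bound on $\sup_l l|K_l|$ is exactly half as large.

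\begin{proof}
Equation~\eqref{eq:daido} gives
\begin{align}
-\int_\T F_\theta\,\rho\,d\theta=\sum_{l\ge1}lK_l\cos\alpha_l\,|Z_l|^2,\qquad
\|F_\theta\|\le\pi\Bigl(\sup_ll|K_l|\Bigr)\|\rho\| .\notag
\end{align}
Since $lK_l\to0$, the hypotheses of (a) and (b) hold with a margin independent of $l$.
The terms containing $F_\theta$ in Eqs.~\eqref{eq:dissipation} and \eqref{eq:gain}, respectively, can thus be absorbed into the left-hand sides.
Letting $T\to\infty$ proves (a) and (b).

For (c), we take $\Gamma(x)=\kappa\sum_{l\ge1}r^l\sin(lx)/l$ with $r<1$ close to $1$, and we construct a group of oscillators that never disperses.
The function
\begin{align}
G(x)=\Gamma(x)+\frac{\kappa x}2=\frac\kappa2\int_0^x\frac{1-r^2}{1-2r\cos y+r^2}\,dy\notag
\end{align}
is odd and increasing on $\R$, and $G(x)\to\kappa\pi/2$ as $r\to1$ for $0<x<2\pi$.
Choose a compact interval $\mathcal I$ around $\omega_0$ on which $g\ge\gamma$, where $\pi\kappa\gamma>1$, and let $p=\int_{\mathcal I}g\,d\omega$.
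Fix $\beta>0$ and $\delta>0$ such that
\begin{align}
b:=\frac1{2\gamma}+\beta<\frac{\kappa\pi}2,\qquad\kappa\delta\le\frac{p\beta}2,\qquad\delta<\pi p .\notag
\end{align}
Next choose $0<\epsilon\le\delta/2$ so small that $V_*=2b\delta\epsilon/\beta$ satisfies $4bV_*/\delta^2\le\beta/2$.
Finally, choose $r$ so that $G(\epsilon)\ge b$.

Let $\EE$ denote the normalized average over the oscillators with $\omega\in\mathcal I$, with phases lifted to $\R$.
A prime on $\theta$ or $x$ will denote an independent copy.
Put $x=\theta-\EE\theta$, $V=\EE x^2$, and $\bar\omega=\EE\omega$.
Distribute these oscillators uniformly on a closed arc so short that initially $|x|<\delta$ and $V\le V_*$.
Distribute all other oscillators uniformly on $\T$.
Since $\partial_x\Gamma\ge-\kappa/2$, the field can be written as
\begin{align}
F(y,t)=-p\,\EE\,G(y-\theta)+P(y,t),\qquad\partial_yP\le\kappa/2 .\label{eq:split}
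\end{align}

The quantile function of $\omega$ in this group is Lipschitz with constant $p/\gamma$.
Hence $|\omega-\bar\omega|\le p/(2\gamma)$ on $\mathcal I$.
For the same reason, any event $A$ of probability $u$ satisfies
\begin{align}
\EE\left[(\omega-\bar\omega)\mathbf 1_A\right]\le\frac p\gamma\int_{1-u}^1\int_0^{1-u}(\sigma_1-\sigma_2)\,d\sigma_2\,d\sigma_1=\frac p{2\gamma}u(1-u).\notag
\end{align}
Taking $A=\{x>y\}$ and integrating over $y$ gives $\EE[(\omega-\bar\omega)x]\le p\,\EE|x-x'|/(4\gamma)$.
Using Eq.~\eqref{eq:split}, the oddness of $G$, and $yG(y)\ge b(|y|-\epsilon)$, we obtain
\begin{align}
\frac{dV}{dt}&\le\frac p{2\gamma}\EE|x-x'|-p\,\EE\left[(x-x')G(x-x')\right]+\kappa V\notag\\
&\le-p\beta\,\EE|x-x'|+pb\epsilon+\kappa V .\notag
\end{align}
As long as $|x|\le\delta$ throughout the group, $\EE|x-x'|\ge V/\delta$.
Then $dV/dt\le-p\beta(V-V_*)/(2\delta)$, so $V\le V_*$ persists.

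Suppose that there is a first time at which a member of this compact family of trajectories has $|x|=\delta$, say $x=\delta$.
All members then have $x\le\delta$, and by Chebyshev's inequality a fraction of at least $1-4V_*/\delta^2$ has $x\le\delta/2$.
For the touching trajectory, Eq.~\eqref{eq:split} gives
\begin{align}
\frac{dx}{dt}\le\frac p{2\gamma}-pb\left(1-\frac{4V_*}{\delta^2}\right)+\frac{\kappa\delta}2\le-\frac{p\beta}4<0,\notag
\end{align}
which is impossible at a first touch.
The case $x=-\delta$ is symmetric.
A mass $p$ therefore lies in an arc of length $2\delta$ at every time.
Because $p>\delta/\pi$, the density $\rho$ cannot converge weakly to the uniform one.
\end{proof}

\section{General resonant case}\label{sec:general}

The dissipation inequality holds for each population separately, whatever the origin of its field.
It can therefore be applied to the $m:n$ resonance without changing the interactions inside either population.
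For positive integers $m$ and $n$, the fields are
\begin{align}
F^{\fast}&=\im\left[e^{-i\alpha}\left(\mu Z_1^{\fast}e^{-i\theta}+\nu Z_m^{\slow}e^{-in\theta}\right)\right],\label{eq:mn1}\\
F^{\slow}&=\im\left[e^{-i\alpha}\left(\mu Z_1^{\slow}e^{-i\theta}+\nu Z_n^{\fast}e^{-im\theta}\right)\right].\label{eq:mn2}
\end{align}
For $(m,n)=(k,1)$ these are Eqs.~\eqref{eq:fast} and \eqref{eq:slow}.
Both frequency distributions are Lorentzian with width $D$, and their centers are arbitrary.
Set $D_1=D-\mu\cos\alpha$, and $D_l=D$ for $l\ge2$.

\begin{theorem}\label{th:resonant}
If
\begin{align}
\mu\cos\alpha<D\qquad\text{and}\qquad mn\,\nu^2\cos^2\alpha<D_mD_n,\label{eq:condition}
\end{align}
then both populations dephase from every initial state in which each has finite entropy.
\end{theorem}

\begin{proof}
Equations~\eqref{eq:mn1} and \eqref{eq:mn2} give
\begin{align}
-\int F^{\fast}_\theta\rho^{\fast}d\theta&=\mu\cos\alpha\,|Z_1^{\fast}|^2+n\nu\re\left(e^{-i\alpha}Z_m^{\slow}\overline{Z_n^{\fast}}\right),\notag\\
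-\int F^{\slow}_\theta\rho^{\slow}d\theta&=\mu\cos\alpha\,|Z_1^{\slow}|^2+m\nu\re\left(e^{-i\alpha}Z_n^{\fast}\overline{Z_m^{\slow}}\right).\notag
\end{align}
Divide Eq.~\eqref{eq:dissipation} by $n$ for the fast population and by $m$ for the slow one, and add.
The terms containing $\sin\alpha$ cancel, leaving
\begin{align}
\int_0^T\left[\sum_{l\ge1}D_l\left(\frac{|Z_l^{\fast}|^2}n+\frac{|Z_l^{\slow}|^2}m\right)-2\nu\cos\alpha\,\re\left(Z_m^{\slow}\overline{Z_n^{\fast}}\right)\right]dt\le C,\notag
\end{align}
where $C$ is independent of $T$.
Under condition \eqref{eq:condition}, the integrand is at least a positive constant times $\sum_{l\ge1}(|Z_l^{\fast}|^2+|Z_l^{\slow}|^2)$.
\end{proof}

Reference~\cite{ta} uses $\mu=(1+A)/2$ and $\nu=(1-A)/2$ with $|A|\le1$.
For $m\ge2$, condition \eqref{eq:condition} then holds for every such $A$ as soon as
\begin{align}
|\cos\alpha|<\frac D{\sqrt{mn}} .
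\end{align}
This is immediate for $n\ge2$, and for $n=1$ it follows from $\nu^2+\mu\le1$.
In this band of phase lags, no initial state of finite entropy leads to a chimera or to any other persistent collective rhythm, even if the coupling is much stronger than $D$.

\section{Conclusion}\label{sec:conclusion}

We derived a balance law for noise-free continuum populations whose field may contain any number of harmonics.
Under a common field, it determines the time-averaged memory of a square-integrable difference in initial conditions.
When Lyapunov exponents exist almost everywhere, this memory is carried by the cluster weights alone, through Eq.~\eqref{eq:cluster}.
For states of finite entropy, the same law gives a sharp dissipation inequality for Lorentzian frequencies.
From it we obtained global dephasing for general $C^2$ coupling functions under a condition whose constant is optimal, and for the unmodified $m:n$ system under condition \eqref{eq:condition}.

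Several questions remain open.
The memory law compares states under the same field, so it does not by itself prove the stability of a self-consistent chimera.
The optimality in Theorem~\ref{th:daido} refers to the whole class of coupling functions, and a particular coupling function may have a larger threshold.
Likewise, condition \eqref{eq:condition} is only sufficient.
The simulations of Ref.~\cite{ta}, with $D=10^{-3}$ and $\cos\alpha\simeq0.05$, lie outside it.
A natural next step is to combine Eq.~\eqref{eq:cluster} with self-consistency, in order to determine which cluster weights can sustain a breathing chimera in the original system.

\end{document}
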